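\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{The Extremal Cardinality of Vietoris-Rips Persistence Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work studies how many points the $k$-dim Vietoris-Rips persistence diagram of $n$ points in $\R^d$ can have. For $k=1$ the answer is linear in $n$. For $k\geq 2$, the known bounds leave the exponent anywhere between $(k+1)/2$ and $k$, even for the number of holes at a single threshold. We show that the exponent is $k-\Theta(k/\sqrt d)$ whenever $k\geq\sqrt d$, with absolute implied constants, and that it is $k-\Theta(1/d)$ when $k\geq2$ is fixed and $d$ grows. The lower bounds come from point clouds built out of lattice points. The upper bounds save a power of $n$ in every dimension and hold for the whole diagram.
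\end{abstract}

\maketitle

\section{Introduction}

When point clouds are classified by their persistence diagrams, the number of points in a diagram can be as informative as their location. Atomic neighborhoods in body-centered and face-centered cubic crystals, for instance, produce diagrams of visibly different sizes. Maroulas, Micucci, and Spannaus \cite{MMS} use this difference to classify noisy and sparse materials data. Their tool is the $d_p^c$ distance of \cite{MM}, which charges the same penalty for every unmatched point, however close to the diagonal it lies. To control this penalty, they ask how large the diagram of $n$ points in $\R^d$ can be. For 1-dim holes they place the maximum between $\lfloor n/2\rfloor-1$ and $O(n^3)$. The upper bound multiplies the number of thresholds by the number of holes that can be present at one threshold.

For 1-dim holes the right order is linear, as shown by Schweinhart \cite{Schweinhart}; see also \cite{KMRT}. One may therefore hope for similarly small bounds on voids and higher dimensional holes. Such bounds do hold for features that persist over a fixed interval of thresholds, of which there are only $O(n)$ \cite{EKK}. A cardinality distance, however, counts the short-lived features as well.

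The full count is understood in two neighboring settings. In an arbitrary metric space, the largest number of $k$-dim holes in a Vietoris-Rips complex has order $n^{k+1}$ \cite{BB}. For \v{C}ech complexes in $\R^d$, the order was determined by Edelsbrunner and Pach \cite{EP}. For Vietoris-Rips complexes in $\R^d$ and $k\geq2$, Goff \cite{Goff} proved that a single threshold has $o(n^k)$ holes of dimension $k$, and gave examples in $\R^5$ with $\Omega(n^{(k+1)/2})$ of them. We know of no published improvement of either exponent for general $d$.

In this work, we find the order of magnitude of the amount by which the true exponent falls short of $k$, both for large $k$ and for large $d$. In particular, in a fixed space of dimension $O(\epsilon^{-2})$ there are point clouds with $n^{(1-\epsilon)k}$ holes of dimension $k$, for all large $k$, and a dimension of this order is necessary.

Our examples are related to the construction of Ruzsa and Szemer\'edi \cite{RS}, which rests on the spheres of Behrend \cite{Behrend}. They are closest to its generalization by Gowers and Janzer \cite{GJ}, whose cliques are tuples of vectors with a prescribed Gram matrix. Those graphs constrain inner products from both sides. A Vietoris-Rips complex only asks that points be close, which bounds inner products from below. The main new step is to find Gram matrices of corank three for which such lower bounds suffice.

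The contributions of this work are the following.
\begin{enumerate}
\item Point clouds in $\R^d$ with $\Omega(n^{k+1-4\lceil (k+1)/\sqrt d\rceil})$ holes of dimension $k$ at one threshold, and a second family with $n^{k-O(k^3/d)}$ such holes.
\item The bound $O(n^{k-\min(k^2/d,\,k/\sqrt d)/400})$ on the cardinality of the entire $k$-dim diagram, for all $k\geq2$ and all $d$.
\item As a consequence, the exponent $k-\Theta(k/\sqrt d)$ for $k\geq\sqrt d$, and the exponent $k-\Theta(1/d)$ for fixed $k\geq 2$.
\end{enumerate}

Section~\ref{sect:ph} fixes notation and recalls two counting inequalities. The point clouds are constructed in Section~\ref{sect:lower}, and Section~\ref{sect:upper} proves the upper bounds and compares the two. Section~\ref{sect:conclusions} summarizes the results and lists what remains open.

\section{Persistent Homology Background}\label{sect:ph}

This section collects the notions used below; a general reference is \cite{EH}. A point cloud is a finite subset of $\R^d$ with the Euclidean norm $\|\cdot\|$. Homology is reduced and has coefficients in an arbitrary fixed field, and $\beta_j$ denotes its dimension in degree $j$. Thus $\beta_{-1}$ is $1$ for the empty complex and $0$ otherwise. In Sections~\ref{sect:ph}--\ref{sect:upper}, the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the homological and ambient dimensions, but not on the number of points.

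\begin{definition}
The Vietoris-Rips complex $VR_r(A)$ of a point cloud $A$ consists of the subsets of $A$ with diameter at most $r$. The $k$-dim persistence diagram of $A$ is the multiset of birth and death pairs, with birth less than death, of the $k$-dim homology of $(VR_r(A))_{r\geq0}$. Its cardinality is denoted by $b_k(A)$.
\end{definition}

When no threshold is mentioned, it equals $1$. Two points are then \emph{adjacent} if their distance is at most $1$, a \emph{clique} is a possibly empty set of pairwise adjacent points, and $\beta_j(W)$ stands for $\beta_j(VR_1(W))$.

\begin{definition}
Let $M_{k,d}(n)$ and $B_{k,d}(n)$ be the maxima of $\beta_k(A)$ and $b_k(A)$, respectively, over point clouds $A\subset\R^d$ with at most $n$ points.
\end{definition}

The number $\beta_k(A)$ counts the points of the diagram that are alive at threshold $1$, so $M_{k,d}(n)\leq B_{k,d}(n)$. We prove lower bounds for $M_{k,d}$ and upper bounds for $B_{k,d}$, and each bound therefore applies to both quantities.

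The first inequality adds one vertex at a time, as in \cite[Lemma 3.1]{Goff}.

\begin{lem}\label{lem:vertex}
Let $S\subseteq W$ be point clouds, and order $W$ so that $S$ comes first. Let $W_v$ be the set of points that precede $v$ and are adjacent to $v$. For $j\geq0$,
\begin{equation}\label{eq:vertex}
\beta_j(W)\leq\beta_j(S)+\sum_{v\in W\setminus S}\beta_{j-1}(W_v).
\end{equation}
If $W$ has at most $n$ points and lies in a unit ball, then $\beta_j(W)=O(n^j)$.
\end{lem}

\begin{proof}
When $v$ is added, the relative chain complex is the augmented chain complex of $VR_1(W_v)$ shifted up by one degree. The long exact sequence of the pair gives Eq.~\eqref{eq:vertex}. A unit ball is a union of $O(1)$ sets of diameter at most $1$, which proves the last claim for $j=0$. The general case follows by induction, taking $S=\emptyset$.
\end{proof}

The second inequality adds one edge at a time. It uses lunes, whose role in Vietoris-Rips persistence is developed in \cite{KMRT}.

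\begin{definition}
A point cloud $A$ is \emph{generic} if its pairwise distances are distinct. The \emph{lune} of two distinct points $a,b\in A$ is
\[
L_{ab}=\{w\in A:\ \|w-a\|<\|a-b\|,\ \|w-b\|<\|a-b\|\},
\]
and we write $\Lambda_{ab}=VR_{\|a-b\|}(L_{ab})$.
\end{definition}

\begin{lem}\label{lem:lune}
Let $k\geq2$. The maximum $B_{k,d}(n)$ is attained by a generic point cloud, and every generic $A$ satisfies
\[
b_k(A)\leq\sum_{\{a,b\}\subseteq A}\beta_{k-2}(\Lambda_{ab}).
\]
\end{lem}

\begin{proof}
Moving each point by at most $\delta$ changes the diagram by at most $2\delta$ in the bottleneck distance \cite{CSO}. As observed in \cite{Schweinhart}, a small enough perturbation therefore cannot decrease $b_k$. This proves the first claim.

If $A$ is generic, the simplices entering at $r=\|a-b\|$ are the sets $\{a,b\}\cup\tau$, where $\tau$ is empty or a simplex of $\Lambda_{ab}$. The $k$-dim homology of $VR_r(A)$ relative to the preceding complex thus has dimension $\beta_{k-2}(\Lambda_{ab})$. By the long exact sequence, this bounds the number of births at $r$.
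\end{proof}

Lemmas~\ref{lem:vertex} and~\ref{lem:lune} give $B_{k,d}(n)=O(n^k)$. The rest of the paper measures how much this can be improved.

\section{Point Clouds with Large Diagrams}\label{sect:lower}

The lower bounds are proved in this section.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $k\geq2$.
\begin{enumerate}
\item[(i)] If $d\geq16$, then $M_{k,d}(n)=\Omega\big(n^{\,k+1-4\lceil(k+1)/\sqrt d\rceil}\big)$.
\item[(ii)] If $d\geq2k$, then $M_{k,d}(n)=\Omega\big(n^{\,k-k(k-1)/(\lfloor d/k\rfloor-1)}\big)$.
\end{enumerate}
\end{theorem}

Part (i) is the main construction, while part (ii) is stronger when $d$ is much larger than $k^3$. To prove Theorem~\ref{thm:lower}, we first reduce it to a problem about inner products.

\begin{definition}
A \emph{system with $m$ parts in $\R^E$} consists of finite nonempty sets $Y_1,\dots,Y_m\subset\R^E$ and functions $\phi_{ij}:Y_i\to\R$ for $i\neq j$. Its \emph{size} is $\sum_i|Y_i|$. For $i\neq j$, the elements $x\in Y_i$ and $y\in Y_j$ are \emph{compatible} if
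\[
\ip{x}{y}\geq \phi_{ij}(x)+\phi_{ji}(y).
\]
A tuple $(y_1,\dots,y_m)\in Y_1\times\dots\times Y_m$ is \emph{rigid} if its entries are pairwise compatible and, for each $i$, no other element of $Y_i$ is compatible with all $y_j$, $j\neq i$.
\end{definition}

The next lemma turns rigid tuples into holes. It allows any number of systems to share one ambient space. Holes are detected by completing maximal simplices to cross-polytopes, a device also used in \cite{AV}.

\begin{lem}\label{lem:realize}
Let $m\geq3$, $E\geq m-1$, and $d=m-1+E$. Suppose that $q$ systems in $\R^E$ are given, where the $s$-th has $m_s$ parts with $1\leq m_s\leq m$, size $n_s$, and $T_s$ rigid tuples. Put $k+1=\sum_s m_s$. Then some point cloud $A\subset\R^d$ with $k+1+\sum_s n_s$ points has $\beta_k(A)\geq\prod_s T_s$.
\end{lem}

\begin{proof}
We begin with a frame on which the systems will be placed. Let $p_1,\dots,p_m\in\R^{m-1}$ be the vertices of a regular simplex with unit edges centered at the origin. Their common norm $\rho$ satisfies $\rho^2=\frac{m-1}{2m}\in[\frac13,\frac12)$, and $\ip{p_i}{p_j}<0$ for $i\neq j$. Put $\lambda=1/\rho-1\in(0,1)$ and $z_i=-\lambda p_i$. For $i\neq j$,
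\begin{equation}\label{eq:frame}
\|z_i-p_i\|=1,\qquad \|z_i-z_j\|=\lambda<1,\qquad \|z_i-p_j\|^2<2\rho^2<1 .
\end{equation}
The set $F$ of all the $p_i$ and $z_i$ thus has diameter $1$.

Choose distinct angles $\theta_1,\dots,\theta_q\in[0,\pi/2]$. Since $d\geq2(m-1)$, the formula $R_sx=(x\cos\theta_s,\,x\sin\theta_s,\,0)$ defines linear isometric embeddings $R_s:\R^{m-1}\to\R^d$. For $x,y\in F$ and $s\neq s'$,
\begin{equation}\label{eq:cross}
0<\|R_sx-R_{s'}y\|^2=\|x\|^2+\|y\|^2-2\ip{x}{y}\cos(\theta_s-\theta_{s'})<1 .
\end{equation}
Indeed, the expression is at most $2\rho^2$ if $\ip xy\geq0$, and it is less than $\|x-y\|^2$ otherwise.

To place the $s$-th system, identify $\R^d$ isometrically with $\R^{m-1}\times\R^E$ so that $R_sx=(x,0)$. Choose $\eta>0$ smaller than every positive value of $\phi_{ij}(x)+\phi_{ji}(y)-\ip xy$ in this system. For fixed $i$, the vectors $p_i-p_j$ with $j\neq i$ are linearly independent. Hence for each $x\in Y_i$ there is $\xi_i(x)\in\R^{m-1}$ with
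\[
2\ip{p_i-p_j}{\xi_i(x)}=2\phi_{ij}(x)-\|x\|^2-\eta\qquad(j\leq m_s,\ j\neq i).
\]
For a small $\epsilon>0$, represent $x\in Y_i$ by the point $\Phi_i(x)=(p_i+\epsilon^2\xi_i(x),\,\epsilon x)$. If $y\in Y_j$ and $j\neq i$, then as $\epsilon\to0$,
\begin{equation}\label{eq:expand}
\|\Phi_i(x)-\Phi_j(y)\|^2=1+2\epsilon^2\big(\phi_{ij}(x)+\phi_{ji}(y)-\ip xy-\eta\big)+o(\epsilon^2).
\end{equation}
Call $\Phi_i(Y_i)$ a \emph{cluster}, and call $(-(\lambda+\sqrt\epsilon)p_i,\,0)$ its \emph{pole}. The distance from a pole to any point of its own cluster is $1+\rho\sqrt\epsilon+o(\sqrt\epsilon)$.

Let $A$ consist of the $k+1$ clusters and $k+1$ poles of all the systems. For small enough $\epsilon$ these points are distinct. By Eqs.~\eqref{eq:frame}--\eqref{eq:expand}, the nonadjacent pairs in $A$ are then exactly the incompatible pairs within a system and the pairs formed by a pole and a point of its own cluster.

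Choosing one rigid tuple from each system gives a $k$-simplex $\sigma=\{a_0,\dots,a_k\}$ with one vertex in each cluster. No further cluster point can be added to $\sigma$, by rigidity, and no pole can be added either. So $\sigma$ is maximal, and it has coefficient zero in every boundary.

Let $o_i$ be the pole of the cluster of $a_i$. The points $a_0,o_0,\dots,a_k,o_k$ span the boundary of a cross-polytope. Its fundamental $k$-cycle contains $\sigma$ with coefficient $\pm1$, and each of its other $k$-simplices contains a pole. A nontrivial linear combination of these $\prod_sT_s$ cycles therefore has a nonzero coefficient on some maximal simplex $\sigma$, and is not a boundary.
\end{proof}

It remains to find systems with many rigid tuples. A vector on a sphere is pinned down by lower bounds on its inner products with other vectors as soon as it is a nonnegative combination of them. The following lemma rests on the fact that three linear relations can give all $m$ vectors this property at once, however large $m$ is.

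\begin{lem}\label{lem:quadratic}
Fix $m\geq4$ and $E\geq1$. For each positive integer $N$, there is a system with $m$ parts in $\R^E$ that has size $O(N^E)$ and $\Omega(N^{(m-3)E-(m-3)(m-2)})$ rigid tuples.
\end{lem}

\begin{proof}
Given $x_1,\dots,x_{m-3}\in\{1,\dots,N\}^E$, define $y_1,\dots,y_m\in\Z^E$ by the polynomial identity
\[
\sum_{j=1}^m y_j\,\tau^{j}=(1-\tau)^3\sum_{l=1}^{m-3}x_l\,\tau^{l}.
\]
This gives $N^{(m-3)E}$ distinct tuples $(y_1,\dots,y_m)$, whose coordinates are $O(N)$. The polynomial vanishes to order three at $\tau=1$, so $\sum_jf(j)y_j=0$ for every polynomial $f$ of degree at most two. Taking $f(j)=(i-j)^2-1$ yields
\begin{equation}\label{eq:key}
y_i=\sum_{j\neq i}\big((i-j)^2-1\big)\,y_j\qquad(i=1,\dots,m),
\end{equation}
and all the coefficients on the right are nonnegative.

The Gram matrix of the $y_j$ is determined by that of the $x_l$. The latter is given by $(m-3)(m-2)/2$ integers between $1$ and $EN^2$. Hence some matrix $G$ is the Gram matrix of $\Omega(N^{(m-3)E-(m-3)(m-2)})$ of our tuples. Put
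\[
Y_i=\{y\in\Z^E:\|y\|^2=G_{ii}\},\qquad \phi_{ij}\equiv G_{ij}/2 .
\]
Since $G_{ii}=O(N^2)$, this system has size $O(N^E)$.

Consider one of our tuples with Gram matrix $G$. Its entries are pairwise compatible. Suppose that $y\in Y_i$ is compatible with all $y_j$, $j\neq i$, that is, $\ip y{y_j}\geq\ip{y_i}{y_j}$. Then Eq.~\eqref{eq:key} gives $\ip y{y_i}\geq\|y_i\|^2$. As $\|y\|=\|y_i\|$, it follows that $\|y-y_i\|^2\leq0$. Thus the tuple is rigid.
\end{proof}

The second system uses only one linear relation, at the price of a factor $k$ in the dimension. For $k=2$ it is a one-sided form of the Behrend--Ruzsa--Szemer\'edi graph, as described in \cite[Section 2]{GJ}.

\begin{lem}\label{lem:centroid}
Fix $k\geq2$ and $D\geq1$. For each positive integer $N$, there is a system with $k+1$ parts in $\R^{kD}$ that has size $O(N^D)$ and $\Omega(N^{kD-k(k-1)})$ rigid tuples.
\end{lem}

\begin{proof}
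Take $x_1,\dots,x_k\in\{k,2k,\dots,Nk\}^D$, and let $x_0$ be their centroid $\bar x$. The squared distances among $x_1,\dots,x_k$ take $O(N^{k(k-1)})$ joint values, and they determine the distances to $x_0$. So $\Omega(N^{kD-k(k-1)})$ of the tuples $(x_0,\dots,x_k)$ share the same squared distances $\|x_i-x_j\|^2=\Delta_{ij}$, $0\leq i,j\leq k$.

Let $-u_0,u_1,\dots,u_k$ be the vertices of a regular simplex in $\R^k$ centered at the origin. Then $\ip{u_0}{u_i}>0$ and $\ip{u_i}{u_j}<0$ for distinct $i,j\geq1$. For $0\leq i\leq k$, put
\[
Y_i=\{u_i\otimes x: x\in\{1,\dots,Nk\}^D\},\qquad
\phi_{ij}(u_i\otimes x)=\tfrac12\ip{u_i}{u_j}\big(\|x\|^2-\tfrac12\Delta_{ij}\big).
\]
An arbitrary tuple $(u_i\otimes x_i)_{i=0}^k$ is pairwise compatible exactly when $\|x_0-x_i\|^2\leq\Delta_{0i}$ and $\|x_i-x_j\|^2\geq\Delta_{ij}$ for all distinct $i,j\geq1$. In particular, the tuples selected above are pairwise compatible. Now consider the identity
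\[
k\|x_0-\bar x\|^2=\sum_{i=1}^k\|x_0-x_i\|^2-\frac1k\sum_{1\leq i<j\leq k}\|x_i-x_j\|^2 .
\]
Its right side vanishes on the selected tuples, so it is at most zero on every pairwise compatible tuple. Every such tuple therefore satisfies $x_0=\bar x$. This relation determines each entry from the others, so all these tuples are rigid.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) Let $m=\lceil\sqrt d\rceil\geq4$ and $E=d-m+1$. Since $d>(m-1)^2$, we have $E>(m-1)(m-2)\geq m-1$. Write $k+1=m_1+\dots+m_q$, where $q=\lceil(k+1)/m\rceil$ and $1\leq m_s\leq m$. Put $N=\lfloor\kappa n^{1/E}\rfloor$ for a small constant $\kappa>0$.

If $m_s\geq4$, take the system of Lemma~\ref{lem:quadratic} with $m_s$ parts. Because $(m_s-3)(m_s-2)\leq E$, it has $\Omega(n^{m_s-4})$ rigid tuples. If $m_s\leq3$, take $Y_i=\{0\}$ and $\phi_{ij}=0$. This system has one rigid tuple, which is again $\Omega(n^{m_s-4})$. For small $\kappa$ and large $n$, the point cloud given by Lemma~\ref{lem:realize} has at most $n$ points and $\beta_k=\Omega(n^{k+1-4q})$. Finally, $q\leq\lceil(k+1)/\sqrt d\rceil$.

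(ii) Let $D=\lfloor d/k\rfloor-1\geq1$ and $N=\lfloor\kappa n^{1/D}\rfloor$. Apply Lemma~\ref{lem:realize}, with $m=k+1$ and $E=kD$, to the single system of Lemma~\ref{lem:centroid}. The resulting point cloud lies in a space of dimension $k+kD\leq d$ and has $\beta_k=\Omega(n^{k-k(k-1)/D})$.
\end{proof}

\begin{remark}
For $k=2$ and $d=12$, part (ii) gives $\Omega(n^{8/5})$ voids. Using $q$ copies of this system in Lemma~\ref{lem:realize} shows that $M_{k,12}(n)=\Omega(n^{8(k+1)/15})$ whenever $k+1=3q$. The exponent $(k+1)/2$ is thus already exceeded in $\R^{12}$.
\end{remark}

\section{Cardinality Bounds for Persistence Diagrams}\label{sect:upper}

We now show that the losses in the exponents of Theorem~\ref{thm:lower} cannot be avoided. Write
\[
\mu(k,d)=\min\big(k^2/d,\ k/\sqrt d\,\big).
\]

\begin{theorem}[Upper Bound]\label{thm:upper}
For all $k\geq2$ and $d\geq1$, we have $B_{k,d}(n)=O\big(n^{\,k-\mu(k,d)/400}\big)$.
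\end{theorem}

Space partitions are known to give polynomial bounds in Ruzsa--Szemer\'edi type problems for geometrically defined graphs; see \cite{FPS}. Here we need such a saving for all of the homology, over all thresholds, and of the right size. For $k\geq4$ we obtain it inside each lune separately. The cases $k=3$ and $k=2$ require comparing different lunes and are treated afterwards. The partitions come from the cutting lemma.

\begin{lem}[\cite{CF}; weighted form in \cite{Mat91}]\label{lem:cutting}
Let finitely many nonconstant affine functions on $\R^D$ carry nonnegative weights with sum $\omega$, and let $t\geq1$. Then $\R^D$ can be partitioned into $O(t^D)$ regions such that, on each region, the functions whose sign is not constant have total weight at most $\omega/t$. The implied constant depends only on $D$.
\end{lem}

Here the sign takes values in $\{-,0,+\}$. The usual statement covers $\R^D$ by $O(t^D)$ closed, possibly unbounded, simplices and bounds the weight of the zero sets meeting each interior. The form above follows by assigning each point to a simplex containing it, and then to the face of that simplex whose relative interior contains it.

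\begin{definition}
A point \emph{crosses} a set $Q$ if it is adjacent to some, but not all, points of $Q$.
\end{definition}

\begin{lem}\label{lem:cells}
Let $V$ be a set of at most $n$ points in a unit ball of $\R^d$, divided into $O(1)$ classes, and let $t=n^{1/(3(d+1))}$. Then $V$ can be partitioned into $O(n^{1/3})$ \emph{cells} such that
\begin{enumerate}
\item[(i)] each cell is a clique of $O(n^{2/3})$ points from one class, and
\item[(ii)] for each cell $Q$ and each class $P$, only $O(|P|/t)$ points of $P$ cross $Q$.
\end{enumerate}
\end{lem}

\begin{proof}
For $w\in V$, the quantity $\|x-w\|^2-1$ is a nonconstant affine function of $(x,\|x\|^2)\in\R^{d+1}$. Give it weight $1/|P|$, where $P$ is the class of $w$. The total weight is $O(1)$, so Lemma~\ref{lem:cutting} divides $V$ into $O(t^{d+1})=O(n^{1/3})$ sets satisfying (ii). Subdividing these sets preserves (ii). Subdivide them by class, and then by a partition of the ball into $O(1)$ sets of diameter at most $1$. Finally, cut each set into as few pieces of at most $\lceil n^{2/3}\rceil$ points as possible. The last step adds at most $n^{1/3}$ pieces.
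\end{proof}

The next lemma is a counting version of the connection between domination and connectivity found in \cite{AH,Meshulam}.

\begin{lem}\label{lem:dominate}
Let $T$ be a clique in a point cloud $U$, and let $q\geq0$. Then $\beta_{q-1}(U)$ is at most the number of sequences $(z_1,\dots,z_q)\in U^q$ such that no point of $T$ is adjacent to all of $z_1,\dots,z_q$.
\end{lem}

\begin{proof}
If $q=0$ and $\beta_{-1}(U)=1$, then $T$ is empty and the empty sequence qualifies. If $q\geq1$, then $\beta_{q-1}(T)=0$, and Eq.~\eqref{eq:vertex} with $S=T$ gives $\beta_{q-1}(U)\leq\sum_{z_1\in U\setminus T}\beta_{q-2}(U_{z_1})$. The clique $T\cap U_{z_1}$ consists of all points of $T$ adjacent to $z_1$. Apply the induction hypothesis to this clique in $U_{z_1}$.
\end{proof}

\begin{proposition}\label{prop:local}
If $W$ is a set of at most $n$ points in a unit ball of $\R^d$ and $j\geq2$, then $\beta_j(W)=O\big(n^{\,j-\mu(j,d)/96}\big)$.
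\end{proposition}

The proof applies Eq.~\eqref{eq:vertex} repeatedly and records which of the chosen vertices cross the cells of earlier ones. Sequences with many crossings are rare. In a sequence with few crossings, many vertices can be recovered from their cells alone. Balancing the two effects produces the factor $\sqrt d$.

\begin{proof}
Let $t=n^{1/(3(d+1))}$. We build a rooted tree of depth at most $j$. A node at depth $\ell$ is a sequence of points $\bv=(v_1,\dots,v_\ell)$. It carries cliques $Q_1,\dots,Q_\ell$ with $v_i\in Q_i$, and a set $W(\bv)$ of points adjacent to all the $v_i$. At the root, $W(\bv)=W$. Put
\[
S(\bv)=W(\bv)\cap(Q_1\cup\dots\cup Q_\ell),\qquad V(\bv)=W(\bv)\setminus S(\bv).
\]
The \emph{type} of a point $w\in V(\bv)$ is the set of $i\leq\ell$ such that $w$ crosses $Q_i$.

If $\ell<j$, partition $V(\bv)$ into cells by Lemma~\ref{lem:cells}, using the types as classes. Fix a numbering of these cells, and fix an order on $W(\bv)$ in which $S(\bv)$ comes first. Each $v\in V(\bv)$ gives a child $(\bv,v)$. For this child, $Q_{\ell+1}$ is the cell containing $v$, and $W(\bv,v)$ is the set of points of $W(\bv)$ that precede $v$ and are adjacent to it.

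Set $U(\bv)=S(\bv)$ at depths less than $j$, and $U(\bv)=W(\bv)$ at depth $j$. Applying Eq.~\eqref{eq:vertex} at every node of depth less than $j$ gives
\begin{equation}\label{eq:tree}
\beta_j(W)\leq\sum_{\ell=1}^j\ \sum_{\bv\text{ of depth }\ell}\beta_{j-\ell}(U(\bv)).
\end{equation}
The root contributes nothing, since its set $S$ is empty.

To a node of depth $\ell$ associate the graph on $\{1,\dots,\ell\}$ in which $i<i'$ are joined if $v_{i'}$ crosses $Q_i$. There are $O(1)$ possible graphs. Fix $\ell$ and one such graph $\Gamma$, with $g$ edges and independence number $\alpha$. Let $\Sigma$ be the contribution to Eq.~\eqref{eq:tree} of the nodes with graph $\Gamma$. We bound $\Sigma$ in two ways.

\emph{First bound.} At every node, the number of points of $V(\bv)$ with type $\tau$ is $O(nt^{-|\tau|})$. This follows by induction on the depth from $V(\bv,v)\subseteq V(\bv)$ and Lemma~\ref{lem:cells}(ii). The graph $\Gamma$ prescribes the type of each $v_i$ at the moment it is chosen, so $O(n^\ell t^{-g})$ nodes have graph $\Gamma$. By Lemma~\ref{lem:vertex}, each contributes $O(n^{2(j-\ell)/3})$, because either $\ell=j$ or $|U(\bv)|=O(n^{2/3})$. Hence
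\begin{equation}\label{eq:first}
\Sigma=O(n^{j-\delta_1}),\qquad \delta_1=\frac{j-\ell}3+\frac{g}{3(d+1)}.
\end{equation}

\emph{Second bound.} Fix an independent set $I$ of $\Gamma$ with $|I|=\alpha$, and consider a node $\bv$ with graph $\Gamma$. Let $i<i'$ belong to $I$. Every point of $Q_{i'}$ is adjacent to $v_i\in Q_i$. It also has the same type as $v_{i'}$, so it does not cross $Q_i$, and it is therefore adjacent to all of $Q_i$. Consequently $\bigcup_{i\in I}Q_i$ is a clique, and so is
\[
T(\bv)=W(\bv)\cap\bigcup_{i\in I}Q_i\ \subseteq\ U(\bv).
\]
Put $q=j+1-\ell$. By Lemma~\ref{lem:dominate}, $\Sigma$ is at most the number of sequences $(\bv,z_1,\dots,z_q)$ such that $\bv$ has graph $\Gamma$, the points $z_1,\dots,z_q$ lie in $U(\bv)$, and no point of $T(\bv)$ is adjacent to all of them.

We claim that in such a sequence, for each $i\in I$, the point $v_i$ is the first point of $Q_i$ that is adjacent to every point of
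\[
Z_i=\{v_{i'}: i'>i,\ i'\notin I\}\cup\{z_1,\dots,z_q\}.
\]
Here ``first'' refers to the order at the node $(v_1,\dots,v_{i-1})$. The point $v_i$ is adjacent to all of $Z_i$ because $Z_i\subseteq W(v_1,\dots,v_i)$. Suppose that an earlier point $x\in Q_i$ has the same property. Then $x$ is adjacent to all of $v_i,\dots,v_\ell$, since those with index in $I$ lie in a common clique with $x$. In particular, $x\in W(v_1,\dots,v_i)$. At each later step, $x$ belongs to the current set $S$, so it precedes the next chosen vertex and is retained. Thus $x\in T(\bv)$, and $x$ is adjacent to $z_1,\dots,z_q$. This contradiction proves the claim.

Now record $z_1,\dots,z_q$, the points $v_i$ for $i\notin I$, and only the number of the cell $Q_i$ for $i\in I$. This record determines the sequence. Indeed, once $v_1,\dots,v_{i-1}$ are known, so are the partition and the order at that node, and for $i\in I$ the claim identifies $v_i$. There are $O(n^{j+1-\alpha}n^{\alpha/3})$ records, so
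\begin{equation}\label{eq:second}
\Sigma=O(n^{j-\delta_2}),\qquad\delta_2=\frac{2\alpha}3-1 .
\end{equation}

\emph{Comparison.} Put $h=j/\sqrt d\leq j$, so that $\mu(j,d)=\min(h,h^2)$, and note that $3(d+1)\leq6d$. If $\ell\leq j/2$, then $\delta_1\geq h/6$. Otherwise $\ell>j/2$, so $\ell\geq2$, and there are three cases.
\begin{itemize}
\item If $\alpha=1$, then $g=\binom\ell2\geq j^2/16$, and $\delta_1\geq h^2/96$.
\item If $\alpha\geq2$ and $\alpha\geq h/4$, then $\delta_2\geq\alpha/6\geq h/24$.
\item If $\alpha<h/4$, then $\alpha<\ell/2$. Tur\'an's theorem gives $g\geq\ell(\ell-\alpha)/(2\alpha)\geq\ell^2/(4\alpha)\geq j^2/(4h)$, and $\delta_1\geq h/24$.
\end{itemize}
In every case $\max(\delta_1,\delta_2)\geq\mu(j,d)/96$. The result follows from Eqs.~\eqref{eq:tree}--\eqref{eq:second}.
\end{proof}

For $k=2$ and $k=3$ we use cones in the manner of \cite{Yao}. Fix a partition of $\R^d\setminus\{0\}$ into $O(1)$ cones such that two vectors in the same cone form an angle less than $\pi/3$. By the law of cosines,
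\begin{equation}\label{eq:cone}
\|u-u'\|<\max(\|u\|,\|u'\|)\quad\text{whenever $u$ and $u'$ lie in the same cone.}
\end{equation}

\begin{proposition}\label{prop:three}
$B_{3,d}(n)=O\big(n^{3-1/(d+1)}\big)$.
\end{proposition}

\begin{proof}
Let $A$ be generic with at most $n$ points, and fix $b\in A$. Apply Lemma~\ref{lem:cutting} in $\R^d$, with unit weights and $t=n^{1/(d+1)}$, to the affine functions
\[
f_w(x)=\|x-w\|^2-\|x-b\|^2,\qquad w\in A\setminus\{b\}.
\]
Group the points $a\in A\setminus\{b\}$ by the region containing $a$ and the cone containing $a-b$. There are $O(t^d)$ groups. In a given group, let $a'$ be the point nearest to $b$. Lemma~\ref{lem:vertex} gives $\beta_1(\Lambda_{a'b})=O(n)$.

For any other point $a$ of the group, Eq.~\eqref{eq:cone} shows that $a'\in L_{ab}$. Each $w\in L_{ab}$ has $f_w(a)<0$. With at most $n/t$ exceptions it also has $f_w(a')<0$, and then $\|a'-w\|<\|a'-b\|<\|a-b\|$. Deleting the exceptions from $\Lambda_{ab}$ leaves a simplicial cone with apex $a'$. By Lemma~\ref{lem:vertex}, $\beta_1(\Lambda_{ab})=O(n/t)$.

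Hence $\sum_a\beta_1(\Lambda_{ab})=O(t^dn+n^2/t)=O(n^{2-1/(d+1)})$. Sum over $b$ and apply Lemma~\ref{lem:lune}.
\end{proof}

For $k=2$ we must show that few lunes are disconnected. This is reduced to the following lemma, whose proof uses the double sampling argument of Vapnik and Chervonenkis, as in \cite{HW}.

\begin{lem}\label{lem:triples}
Let $A\subset\R^d$ have at most $n$ points, and let $\mathcal T\subseteq A^3$ satisfy the following conditions.
\begin{enumerate}
\item[(i)] A triple $(a,b,w)\in\mathcal T$ is determined by $(a,b)$, and also by $(b,w)$.
\item[(ii)] If $(a,b,w),(a,b',w')\in\mathcal T$ and $b\neq b'$, then $\|w-b\|<\|w-b'\|$.
\end{enumerate}
Then $|\mathcal T|\leq2n^{2-1/(28(d+1))}$.
\end{lem}

\begin{proof}
Put $m=14(d+1)$, and let $\nu_b$ be the number of triples with middle entry $b$. A \emph{sample for $b$} is a sequence of $2m$ triples $(a_i,b,w_i)\in\mathcal T$, with repetitions allowed. Call it \emph{good} if every open half-space containing $w_1,\dots,w_m$ contains $w_i$ for more than half of the indices $i>m$.

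At least half of the $\nu_b^{2m}$ samples for $b$ are good. To see this, fix a sample and permute it uniformly at random. Closed half-spaces have VC-dimension $d+1$, so by the Sauer--Shelah lemma \cite[Chapter 10]{Mat02} they select at most $(2em/(d+1))^{d+1}$ sets of indices. The permuted sample fails to be good only if one of these sets has at least $m/2$ elements and is moved entirely into the last $m$ positions. For a given set this has probability at most $2^{-m/2}$. The probability of failure is thus at most $(28e/2^7)^{d+1}<1/2$.

Encode a good sample by $(a_1,\dots,a_m,w_{m+1},\dots,w_{2m})\in A^{2m}$. By (i), different samples for the same $b$ have different codes. Suppose that good samples for $b$ and for $b'\neq b$ have the same code. By (ii), the points $w_1,\dots,w_m$ of the first sample are strictly closer to $b$ than to $b'$. The same then holds for $w_i$ for more than half of the indices $i>m$. By symmetry, for more than half of these indices $w_i$ is strictly closer to $b'$, which is impossible.

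The encoding is therefore injective, and $\sum_b\nu_b^{2m}\leq2n^{2m}$. H\"older's inequality gives $|\mathcal T|=\sum_b\nu_b\leq2n^{2-1/(2m)}$.
\end{proof}

\begin{proposition}\label{prop:two}
$B_{2,d}(n)=O\big(n^{2-1/(28(d+1))}\big)$.
\end{proposition}

\begin{proof}
Let $A$ be generic with at most $n$ points, and fix a cone $C$. Since $\beta_0(\Lambda_{ab})=O(1)$, by Lemma~\ref{lem:lune} it suffices to count the ordered pairs $(a,b)$ such that $b-a\in C$ and $\Lambda_{ab}$ has at least two components. For such a pair, put
\begin{align*}
P_{ab}&=\{b'\in A:\ b'-a\in C,\ \|a-b'\|<\|a-b\|\},\\
P'_{ab}&=\{a'\in A:\ b-a'\in C,\ \|a'-b\|<\|a-b\|\}.
\end{align*}
By Eq.~\eqref{eq:cone}, each of these sets is empty or a simplex of $\Lambda_{ab}$.

First consider the pairs for which every component of $\Lambda_{ab}$ meets $P_{ab}\cup P'_{ab}$. For these, $P_{ab}$ and $P'_{ab}$ lie in different components. Suppose that $(a,b)$, $(a,b')$, $(a',b)$, $(a',b')$ are four such pairs, with $a\neq a'$ and $b\neq b'$, labeled so that $\|a-b\|$ is the largest of the four distances. Then $b'\in P_{ab}$ and $a'\in P'_{ab}$ are joined by an edge of $\Lambda_{ab}$, a contradiction. These pairs thus form a bipartite graph on two copies of $A$ with no 4-cycle, and such a graph has $O(n^{3/2})$ edges \cite{KST}.

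For each remaining pair, choose one point $w$ in a component of $\Lambda_{ab}$ that misses $P_{ab}\cup P'_{ab}$. Fix a second cone, and let $\mathcal T$ be the set of the chosen triples $(a,b,w)$ with $w-a$ in that cone. It suffices to verify the hypotheses of Lemma~\ref{lem:triples}.

For (i), the pair $(a,b)$ determines $w$ by construction. Suppose that $(a,b,w)$ and $(a',b,w)$ lie in $\mathcal T$, with $\|a'-b\|<\|a-b\|$. Then $a'\in P'_{ab}$ and $\|w-a'\|<\|a'-b\|<\|a-b\|$. So $w$ and $a'$ lie in the same component of $\Lambda_{ab}$, contrary to the choice of $w$.

For (ii), let $(a,b,w),(a,b',w')\in\mathcal T$ with $b\neq b'$. If $\|a-b'\|<\|a-b\|$, then $b'\in P_{ab}$, and the choice of $w$ gives $\|w-b'\|>\|a-b\|>\|w-b\|$. Now let $\|a-b'\|>\|a-b\|$, so that $b\in P_{ab'}$, and suppose that $\|w-b'\|\leq\|w-b\|$. The distances from $w$ to $a$, $b$, and $b'$ are then all less than $\|a-b'\|$. Hence $w\in L_{ab'}$, and $w$ is joined to $b$ in $\Lambda_{ab'}$. By Eq.~\eqref{eq:cone}, we also have $\|w-w'\|<\max(\|w-a\|,\|w'-a\|)<\|a-b'\|$. Thus $w'$ and $b$ lie in the same component of $\Lambda_{ab'}$, contrary to the choice of $w'$.
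\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $k\geq4$. After rescaling by $1/\|a-b\|$, the lune $L_{ab}$ lies in a unit ball. Lemma~\ref{lem:lune} and Proposition~\ref{prop:local} give $B_{k,d}(n)=O(n^{k-\mu(k-2,d)/96})$. Since $k-2\geq k/2$, we have $\mu(k-2,d)\geq\mu(k,d)/4$, which proves the bound. For $k=3$ and $k=2$, use Propositions~\ref{prop:three} and~\ref{prop:two}, together with $\frac1{d+1}\geq\frac9{400d}$ and $\frac1{28(d+1)}\geq\frac4{400d}$.
\end{proof}

Combining the two theorems gives the estimates announced in the introduction.

\begin{corollary}\label{cor:exponent}
Let $k\geq2$ and $\gamma_{k,d}=\limsup_{n\to\infty}\log B_{k,d}(n)/\log n$.
\begin{enumerate}
\item[(i)] If $16\leq d\leq k^2$, then $\dfrac{k}{400\sqrt d}\leq k-\gamma_{k,d}\leq\dfrac{8k}{\sqrt d}$.
\item[(ii)] If $d\geq k^2$, then $\dfrac{k^2}{400d}\leq k-\gamma_{k,d}\leq\dfrac{3k^3}{d}$.
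\end{enumerate}
The same estimates hold with $M_{k,d}$ in place of $B_{k,d}$, and with $\liminf$ in place of $\limsup$.
\end{corollary}

\begin{proof}
The left inequalities follow from Theorem~\ref{thm:upper}, and the right ones from Theorem~\ref{thm:lower}. In case (i), use $4\lceil(k+1)/\sqrt d\rceil-1\leq4k/\sqrt d+4\leq8k/\sqrt d$. In case (ii), we have $d\geq2k$, and hence $\lfloor d/k\rfloor-1\geq d/(3k)$.
\end{proof}

\section{Conclusions}\label{sect:conclusions}

This work carried the cardinality question of \cite{MMS} from 1-dim holes to holes of every dimension. The linear bound for $k=1$ is exceptional, since it is the only case with $k\geq1$ in which the exponent $k$ is attained. For each $k\geq2$, a power of $n$ can be saved in every ambient dimension. Our examples show how far such savings can go. For $k\geq\sqrt d$, only a fraction of order $1/\sqrt d$ of the exponent can be removed, and for fixed $k$, only an amount of order $1/d$. Both orders are attained.

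Some questions remain open. The constants in Corollary~\ref{cor:exponent} have not been optimized, and our bounds do not give the exact value of $\gamma_{k,d}$. When $k$ grows but stays well below $\sqrt d$, the two sides of Corollary~\ref{cor:exponent}(ii) differ by a factor of order $k$. Finally, our examples exceed those of \cite{Goff} only for $d\geq12$. It would be interesting to find the least dimension in which the exponent $(k+1)/2$ can be exceeded.

\begin{thebibliography}{99}

\bibitem{AV} \textsc{Adams, H., and Virk, \v{Z}.} Lower bounds on the homology of Vietoris--Rips complexes of hypercube graphs. \emph{Bull. Malays. Math. Sci. Soc. 47} (2024).

\bibitem{AH} \textsc{Aharoni, R., and Haxell, P.} Hall's theorem for hypergraphs. \emph{J. Graph Theory 35} (2000), 83--88.

\bibitem{BB} \textsc{Beers, L., and Botnan, M.~B.} Extremal Betti numbers and persistence in flag complexes. arXiv:2502.21294.

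\bibitem{Behrend} \textsc{Behrend, F.~A.} On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA 32} (1946), 331--332.

\bibitem{CSO} \textsc{Chazal, F., de~Silva, V., and Oudot, S.} Persistence stability for geometric complexes. \emph{Geom. Dedicata 173} (2014), 193--214.

\bibitem{CF} \textsc{Chazelle, B., and Friedman, J.} A deterministic view of random sampling and its use in geometry. \emph{Combinatorica 10} (1990), 229--249.

\bibitem{EH} \textsc{Edelsbrunner, H., and Harer, J.} \emph{Computational Topology: An Introduction}. American Mathematical Society, 2010.

\bibitem{EKK} \textsc{Edelsbrunner, H., Kahle, M., and Kanazawa, S.} Maximum persistent Betti numbers of \v{C}ech complexes. arXiv:2409.05241.

\bibitem{EP} \textsc{Edelsbrunner, H., and Pach, J.} Maximum Betti numbers of \v{C}ech complexes. arXiv:2310.14801.

\bibitem{FPS} \textsc{Fox, J., Pach, J., and Suk, A.} A polynomial regularity lemma for semialgebraic hypergraphs and its applications in geometry and property testing. \emph{SIAM J. Comput. 45} (2016), 2199--2223.

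\bibitem{Goff} \textsc{Goff, M.} Extremal Betti numbers of Vietoris--Rips complexes. \emph{Discrete Comput. Geom. 46} (2011), 132--155. Numbering follows arXiv:0910.0040.

\bibitem{GJ} \textsc{Gowers, W.~T., and Janzer, B.} Generalizations of the Ruzsa--Szemer\'edi and rainbow Tur\'an problems for cliques. \emph{Combin. Probab. Comput. 30} (2021), 591--608.

\bibitem{HW} \textsc{Haussler, D., and Welzl, E.} $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom. 2} (1987), 127--151.

\bibitem{KST} \textsc{K\H{o}v\'ari, T., S\'os, V.~T., and Tur\'an, P.} On a problem of K.~Zarankiewicz. \emph{Colloq. Math. 3} (1954), 50--57.

\bibitem{KMRT} \textsc{Koyama, M.~A., M\'emoli, F., Robins, V., and Turner, K.} Computation of degree-1 persistent homology on larger point-clouds using the reduced Vietoris--Rips filtration. arXiv:2307.16333.

\bibitem{MM} \textsc{Marchese, A., and Maroulas, V.} Signal classification with a point process distance on the space of persistence diagrams. \emph{Adv. Data Anal. Classif. 12} (2018), 657--682.

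\bibitem{MMS} \textsc{Maroulas, V., Micucci, C.~P., and Spannaus, A.} A stable cardinality distance for topological classification. arXiv:1812.01664.

\bibitem{Mat91} \textsc{Matou\v{s}ek, J.} Cutting hyperplane arrangements. \emph{Discrete Comput. Geom. 6} (1991), 385--406.

\bibitem{Mat02} \textsc{Matou\v{s}ek, J.} \emph{Lectures on Discrete Geometry}. Springer, 2002.

\bibitem{Meshulam} \textsc{Meshulam, R.} Domination numbers and homology. \emph{J. Combin. Theory Ser. A 102} (2003), 321--330.

\bibitem{RS} \textsc{Ruzsa, I.~Z., and Szemer\'edi, E.} Triple systems with no six points carrying three triangles. In \emph{Combinatorics (Keszthely, 1976), Vol.~II}. North-Holland, 1978, pp.~939--945.

\bibitem{Schweinhart} \textsc{Schweinhart, B.} Persistent homology and the upper box dimension. \emph{Discrete Comput. Geom. 65} (2021), 331--364.

\bibitem{Yao} \textsc{Yao, A.~C.} On constructing minimum spanning trees in $k$-dimensional spaces and related problems. \emph{SIAM J. Comput. 11} (1982), 721--736.

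\end{thebibliography}

\end{document}
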